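# Bounded Updates, Bounded Error: A Short Proof of the Reconstruction Bound for Maliciously Curious Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL), a client can subtract consecutive global models and try to invert the difference to recover its peers' data. Yue, Jin, Wong, and Dai bounded the error of this attack under local differential privacy (DP) in terms of the objective gap, the noise level, and the initial error. We prove their bound in a few lines, under its stated assumptions and for every learning rate. The proof compares each reconstruction with that of the zero update and needs no analysis of the training dynamics. It also makes the constant hidden in their $O(\cdot)$ explicit. This constant depends on the DP mechanism, and we show that it is optimal up to a numerical factor. In particular, the bound is false if $O(\cdot)$ is read as hiding a universal constant. Under an extra inequality on which the original proof relies, one telescoping sum gives the original coefficients improved by a factor of $\sqrt{k}$ at round $k$.

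## 1. Introduction

Federated learning (FL) trains a shared model on data that remain with their owners [2]. The exchanged updates can nevertheless reveal those data, because gradients can often be inverted [3], [4]. A standard defense is local differential privacy (DP), in which each client clips its per-example gradients and adds Gaussian noise [5].

Yue et al. [1] studied an attacker who is itself a participant, called a *maliciously curious client*. Their main theorem bounds its reconstruction error at round $k$. The proof follows the training trajectory. It expands each update into per-example terms, derives a descent estimate, bounds the difference of consecutive updates, and chains $k$ such differences.

In this work, we observe that the trajectory is not needed. Clipping keeps every update near the origin in mean square. A Lipschitz attack therefore returns, in every round, an output near the one it returns on the zero update. Applying this to rounds $0$ and $k$ proves the theorem. We make three contributions.

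- We prove the theorem of [1] under its stated assumptions, with an explicit constant, using two applications of the Lipschitz condition.
- We identify an inequality that the proof in [1] uses but that its assumptions do not imply. When it holds, we obtain the explicit coefficients of [1] divided by $\sqrt{k}$.
- We show that without this inequality, our constant cannot be improved beyond a numerical factor.

Section 2 discusses earlier work, and Section 3 fixes the protocol. Section 4 states the bound, Section 5 evaluates its constant, and Section 6 concludes. The proofs are in the appendices.

## 2. Related Work

### 2.1. Reconstruction Bounds in FL

Optimization-based gradient inversion was developed in [3], [4], and recent work recovers other clients' text from aggregated updates [8]. On the theoretical side, Liu et al. [7] gave upper and lower bounds on the reconstruction error for two-layer networks. Zhang et al. [6] bounded the error of an attack through its Lipschitz constant.

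The closest work is [1], and we know of no other proof of its theorem. We keep its idea of transferring the round-$0$ error to round $k$ by Lipschitz continuity. Our second estimate also keeps its use of the descent lemma. The difference is that we pass through the origin instead of through the intermediate rounds.

### 2.2. Clipping Bias

Per-example clipping biases the gradient, as shown by Chen et al. [9] and quantified by Koloskova et al. [10]. Our lower bounds adapt a device from these works, in which small gradients balance a large one before clipping but not after. The alignment condition in Section 4 is of a type familiar from the analysis of biased gradient methods [11], [12].

## 3. Preliminaries

We follow the notation of [1]. Thus $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ is the Euclidean norm. The datasets and the initial model are fixed, and expectations are taken over the batches and the noise.

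### 3.1. Federated Learning

There are $M$ clients. The objective $f_m:\mathbb{R}^d\to\mathbb{R}$ of client $m$ is the average of a loss $\ell(\mathbf{w};\mathbf{x},y)$ over its examples, and $f=\frac1M\sum_m f_m$. In round $t$ of FedSGD, client $m$ selects a batch $\mathcal{I}^{(t)}_m$ of size $B$. It then computes the per-example gradients $\boldsymbol{g}^{(t)}_{m,i}$ at the global model $\mathbf{w}^{(t)}$.

### 3.2. Local Differential Privacy

Given a threshold $C>0$, each gradient is clipped to
$$\widetilde{\boldsymbol{g}}^{(t)}_{m,i}=\frac{\boldsymbol{g}^{(t)}_{m,i}}{\max\{1,\|\boldsymbol{g}^{(t)}_{m,i}\|/C\}}.$$
Each client averages its clipped gradients and adds fresh, independent noise with law $\mathcal{N}(\mathbf{0},(C\sigma/B)^2\mathbf{I}_d)$. Local DP requires $\sigma>0$, and we say so explicitly when $\sigma=0$ is also allowed. With learning rate $\eta$, averaging at the server gives
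$$\mathbf{w}^{(t+1)}=\mathbf{w}^{(t)}-\eta\,\boldsymbol{g}^{(t)},\qquad \boldsymbol{g}^{(t)}=\boldsymbol{h}^{(t)}+\mathbf{n}^{(t)},\qquad \boldsymbol{h}^{(t)}\triangleq\frac{1}{MB}\sum_{m=1}^M\sum_{i\in\mathcal{I}^{(t)}_m}\widetilde{\boldsymbol{g}}^{(t)}_{m,i}. \tag{1}$$
Here $\|\boldsymbol{h}^{(t)}\|\leqslant C$. The averaged noise $\mathbf{n}^{(t)}$ is a centered isotropic Gaussian vector, independent of $(\mathbf{w}^{(t)},\boldsymbol{h}^{(t)})$, with
$$s^2\triangleq\mathbb{E}\|\mathbf{n}^{(t)}\|^2=\frac{dC^2\sigma^2}{MB^2}. \tag{2}$$

## 4. Impact of Maliciously Curious Clients

We first recall the attacker, then state the bound and comment on it.

### 4.1. Threat Model

**Attacker's Goal.** The attacker wants to recover fixed inputs $\mathbf{x}_1,\dots,\mathbf{x}_N\in\mathbb{R}^{d_{\rm in}}$.

**Attacker's Capability.** It computes $\boldsymbol{g}^{(k)}=(\mathbf{w}^{(k)}-\mathbf{w}^{(k+1)})/\eta$ from the broadcast models and applies fixed maps $\boldsymbol{\psi}_i:\mathbb{R}^d\to\mathbb{R}^{d_{\rm in}}$. As in the theorem of [1], training follows (1).

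### 4.2. Quantifying Attack Impact

It is convenient to rescale the root mean square error (RMSE) of [1] and write
$$\mathcal{E}_k\triangleq\sqrt{d_{\rm in}}\,\mathrm{RMSE}(\hat{\mathbf{X}}^{(k)})=\Big(\frac1N\sum_{i=1}^N\mathbb{E}\|\boldsymbol{\psi}_i(\boldsymbol{g}^{(k)})-\mathbf{x}_i\|^2\Big)^{1/2}. \tag{3}$$
The two assumptions are those of [1].

**Assumption 1.** Every $\nabla f_m$ is $L_g$-Lipschitz on $\mathbb{R}^d$, and every $\boldsymbol{\psi}_i$ is $L_\psi$-Lipschitz on $\mathbb{R}^d$.

**Assumption 2.** For every $i\in[N]$, $\|\mathbf{x}_i\|=\|\boldsymbol{\psi}_i(\boldsymbol{g}^{(k)})\|=\upsilon$.

The base error and the objective gap are
$$e^{(0)}=\mathbb{E}\max_i\|\mathbf{x}_i-\boldsymbol{\psi}_i(\boldsymbol{g}^{(0)})\|,\qquad \Delta^{(k+1)}=\big[f(\mathbf{w}^{(0)})-\mathbb{E}f(\mathbf{w}^{(k+1)})\big]^{1/2}.$$
These expectations are left implicit in [1]. As there, any statement involving $\Delta^{(k+1)}$ presupposes that it is real. The two coefficients are
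$$\rho_0^{(k)}=2L_\psi\sqrt{2L_gk},\qquad \rho_1^{(k)}=\frac{2\sqrt{2d}\,L_\psi Ck}{\sqrt{M}B},\qquad\text{so that}\quad \rho_1^{(k)}\sigma=2\sqrt2\,kL_\psi s. \tag{4}$$

Theorem 1 of [1] asserts that, for $\eta=O(1/L_g)$ and an unspecified constant $K$,
$$\mathcal{E}_k\leqslant\min\Big\{K\big(\rho_0^{(k)}\Delta^{(k+1)}+\rho_1^{(k)}\sigma+e^{(0)}\big),\;2\upsilon\Big\}. \tag{5}$$
Its printed form is slightly weaker, because it drops a factor $d_{\rm in}^{-1/2}$ from the first entry of the RMSE bound. We prove (5) in the following sharper form.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $k\geqslant1$.*

*(a) For every $\eta>0$ and $\sigma>0$,*
$$\mathcal{E}_k\leqslant\min\Big\{e^{(0)}+\frac{\kappa}{k}\,\rho_1^{(k)}\sigma,\;2\upsilon\Big\},\qquad \kappa\triangleq\sqrt{\frac12\Big(1+\frac{MB^2}{d\sigma^2}\Big)}. \tag{6}$$
*Hence (5) holds with $K=\max\{1,\kappa/k\}$.*

*(b) Let $\sigma\geqslant0$ and $0<\eta L_g\leqslant1$. Suppose also that the updates satisfy the alignment condition*
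$$\mathbb{E}\|\boldsymbol{h}^{(t)}\|^2\leqslant\mathbb{E}\langle\nabla f(\mathbf{w}^{(t)}),\boldsymbol{h}^{(t)}\rangle,\qquad 0\leqslant t\leqslant k. \tag{7}$$
*Then*
$$\mathcal{E}_k\leqslant\min\Big\{e^{(0)}+\frac{\rho_0^{(k)}\Delta^{(k+1)}}{\sqrt{2k\eta L_g}}+\frac{\rho_1^{(k)}\sigma}{\sqrt{k}},\;2\upsilon\Big\}. \tag{8}$$
*Hence (5) holds with $K=1$ whenever $1/(2k)\leqslant\eta L_g\leqslant1$.*

*Proof.* The proof is given in Appendix A. $\square$

Part (a) alone proves the theorem of [1]. Part (b) shows that the value $K=1$, which the original proof reaches for $\eta=1/L_g$, is also retained wherever that proof is valid.

**Remark 1.** (Size of the constant.) The constant in part (a) is bounded in $k$. It does not depend on the data, the loss, the attack, the clipping threshold, or the learning rate. It equals $1$ for all $k\geqslant\kappa$, and in every round if $d\sigma^2\geqslant MB^2$. For the values $M=10$, $B=100$, and $\sigma\geqslant3$ used in [1], this covers every model with at least $11{,}112$ parameters.

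**Remark 2.** (Origin of the alignment condition.) Let $Q_t=(MB)^{-2}\sum_{m,i}\mathbb{E}\|\widetilde{\boldsymbol{g}}^{(t)}_{m,i}\|^2$. Appendix A of [1] begins by asserting
$$\mathbb{E}\|\boldsymbol{h}^{(t)}\|^2\leqslant Q_t\qquad\text{and}\qquad Q_t\leqslant\mathbb{E}\langle\nabla f(\mathbf{w}^{(t)}),\boldsymbol{h}^{(t)}\rangle.$$
Together these give (7). Both steps discard cross terms, which independent sampling does not justify because the gradients need not be centered. For instance, the first fails when $MB>1$ and all clipped gradients equal the same nonzero vector. Condition (7) is weaker than this pair. It holds, for example, with full batches and inactive clipping.

**Remark 3.** (Steps removed.) Neither part uses per-example expansions, a case analysis of clipping, differences of consecutive updates, or monotonicity of the objective along the iterates. Part (a) does not use the smoothness of $f$ either.

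**Remark 4.** (Impact of training progress.) The right side of (6) depends on neither $k$ nor the objective gap. The growth of (5) in these quantities therefore does not by itself show that reconstruction becomes harder during training.

**Remark 5.** (Initial round.) Reading $e^{(0)}$ as a root mean square only enlarges it, so Theorem 1 covers that reading too. Under it, the case $k=0$ of (5) is immediate from (3) and Assumption 2.

## 5. Evaluation of the Hidden Constant

We now ask whether Assumptions 1 and 2 could give more than part (a). Without noise, no finite constant works in (5), even for quadratic losses.

**Example 1.** (No noise.) Let $M=d=C=1$, $B=3$, $\sigma=0$, $L_g=2$, $\eta=1/2$, and $w^{(0)}=1$. The client holds three examples, with losses $w^2/2$, $w^2/2$, and $-w^2$, so $f\equiv0$. Clipping gives $g^{(0)}=1/3$, then $w^{(1)}=5/6$ and $g^{(1)}=2/9$. Take the single target $\mathbf{x}=(1,0)$ and the attack
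$$\boldsymbol{\psi}(g)=\big(\cos(g-\tfrac13),\,\sin(g-\tfrac13)\big).$$
Both assumptions hold and $e^{(0)}=\Delta^{(2)}=\sigma=0$, yet $\mathcal{E}_1>0$.

With noise, the constant of part (a) has the optimal order.

**Proposition 1.** *Fix $M,d,k\geqslant1$, a batch size $B$ divisible by $3$, and positive $C,\eta,L_g$.*

*(a) Fix $\sigma>0$. If (5) holds for all instances satisfying Assumptions 1 and 2, then $K\geqslant\frac1{40}\max\{1,\kappa/k\}$.*

*(b) If (5) holds for all $\sigma>0$ and all instances that also satisfy (7), then $K\geqslant1/(20k\sqrt{\eta L_g})$.*

*Proof.* The proof is given in Appendix B. $\square$

Since $\kappa\to\infty$ as $\sigma\to0$, no proof can establish (5) with a universal constant from the stated assumptions. For fixed $k$, the factor $(\eta L_g)^{-1/2}$ in (8) is likewise unavoidable.

## 6. Conclusion

The reconstruction bound of Yue et al. follows from the Lipschitz continuity of the attack and the bounded second moment of the DP updates. This argument already gives the best possible constant up to a numerical factor. When the updates align with the gradient, one telescoping sum improves both original coefficients. Showing that training actually impedes reconstruction would require lower bounds for specific attacks, which we leave to future work.

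## Appendix A. Proof of Theorem 1

Assumption 2 and the triangle inequality give $\mathcal{E}_k\leqslant2\upsilon$, so only the first entry of each minimum needs proof.

Both parts rest on one observation. Put $a_t=(\mathbb{E}\|\boldsymbol{g}^{(t)}\|^2)^{1/2}$. Since the noise is centered and independent of $\boldsymbol{h}^{(t)}$,
$$a_t^2=\mathbb{E}\|\boldsymbol{h}^{(t)}\|^2+s^2. \tag{9}$$
For each $i$, the Lipschitz condition gives
$$\begin{aligned}
\|\boldsymbol{\psi}_i(\mathbf{0})-\mathbf{x}_i\|&\leqslant\|\boldsymbol{\psi}_i(\boldsymbol{g}^{(0)})-\mathbf{x}_i\|+L_\psi\|\boldsymbol{g}^{(0)}\|,\\
\|\boldsymbol{\psi}_i(\boldsymbol{g}^{(k)})-\mathbf{x}_i\|&\leqslant\|\boldsymbol{\psi}_i(\mathbf{0})-\mathbf{x}_i\|+L_\psi\|\boldsymbol{g}^{(k)}\|.
\end{aligned}$$
Taking expectations in the first line bounds its deterministic left side by $e^{(0)}+L_\psi a_0$. Insert this into the second line and take root mean squares. Minkowski's inequality yields
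$$\mathcal{E}_k\leqslant e^{(0)}+L_\psi(a_0+a_k). \tag{10}$$

*Proof of (a).* Since $\|\boldsymbol{h}^{(t)}\|\leqslant C$, equations (9), (2), and (4) give
$$L_\psi(a_0+a_k)\leqslant2L_\psi\sqrt{C^2+s^2}=\frac{\kappa}{k}\,\rho_1^{(k)}\sigma.$$
With (10), this proves (6). $\square$

*Proof of (b).* As $\nabla f$ is $L_g$-Lipschitz, the descent lemma [13, Lemma 1.2.3] states that
$$f(\mathbf{w}+\mathbf{v})\leqslant f(\mathbf{w})+\langle\nabla f(\mathbf{w}),\mathbf{v}\rangle+\tfrac{L_g}{2}\|\mathbf{v}\|^2\qquad\text{for all }\mathbf{w},\mathbf{v}.$$
The expectations below are finite, because $f$ grows at most quadratically and the iterates are square integrable. For $0\leqslant t\leqslant k$,
$$\frac2\eta\,\mathbb{E}\big[f(\mathbf{w}^{(t)})-f(\mathbf{w}^{(t+1)})\big]\overset{①}{\geqslant}2\,\mathbb{E}\langle\nabla f(\mathbf{w}^{(t)}),\boldsymbol{h}^{(t)}\rangle-a_t^2\overset{②}{\geqslant}\mathbb{E}\|\boldsymbol{h}^{(t)}\|^2-s^2.$$
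Step ① uses the descent lemma, $\eta L_g\leqslant1$, and the fact that the noise is centered and independent of $\mathbf{w}^{(t)}$. Step ② uses (7) and (9).

Sum over $t=0,\dots,k$, and drop the nonnegative terms $\mathbb{E}\|\boldsymbol{h}^{(t)}\|^2$ with $0<t<k$. By (9),
$$a_0^2+a_k^2\leqslant\frac2\eta\big(\Delta^{(k+1)}\big)^2+(k+3)s^2.$$
Since $k+3\leqslant4k$,
$$a_0+a_k\leqslant\sqrt{2(a_0^2+a_k^2)}\leqslant\frac{2\Delta^{(k+1)}}{\sqrt\eta}+2\sqrt{2k}\,s.$$
Substituting this into (10) and using (4) proves (8). $\square$

## Appendix B. Proof of Proposition 1

This appendix is not needed for Theorem 1. We use one construction with a parameter $\gamma\in\{0,C\}$. A subscript $1$ on $w$, $g$, $h$, or $n$ denotes the first coordinate.

**Losses.** Set $r=\eta s/(2\sqrt d)$ and $u(z)=C\max\{0,1-|z|/r\}$, and let $U$ be an antiderivative of $u$. Take $\mathbf{w}^{(0)}=\mathbf{0}$ and
$$\ell(\mathbf{w};\mathbf{x},y)=\gamma w_1+y\,U(w_1).$$
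Each client holds $B$ examples and uses all of them in every round. Two thirds have label $1$, and one third have label $-2$. Then $f_m(\mathbf{w})=\gamma w_1$, whose gradient is constant and hence $L_g$-Lipschitz.

Only the first coordinate of $\boldsymbol{h}^{(t)}$ can be nonzero. Writing $\operatorname{clip}$ for truncation to $[-C,C]$,
$$h_1^{(t)}=\tfrac23\operatorname{clip}\big(\gamma+u(w_1^{(t)})\big)+\tfrac13\operatorname{clip}\big(\gamma-2u(w_1^{(t)})\big).$$
For both values of $\gamma$, we have $h_1^{(0)}=C/3$, and $h_1^{(t)}=\gamma$ whenever $|w_1^{(t)}|\geqslant r$.

If $\gamma=0$, then $\Delta^{(k+1)}=0$. If $\gamma=C$, then $C/3\leqslant h_1^{(t)}\leqslant C$, so (7) holds and
$$0\leqslant\big(\Delta^{(k+1)}\big)^2=\eta C\sum_{t=0}^k\mathbb{E}h_1^{(t)}\leqslant2k\eta C^2.$$
In both cases, $\Delta^{(k+1)}\leqslant\gamma\sqrt{2k\eta}$.

**Attack.** Let $N=1$, $d_{\rm in}=2$, and $\upsilon=C/\pi$. Give every example the input $\mathbf{x}=(\upsilon,0)$, and set
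$$\boldsymbol{\psi}(\boldsymbol{g})=\upsilon(\cos\theta,\sin\theta),\qquad\theta=\pi\Big(\frac{g_1}{C}-\frac13\Big).$$
Assumptions 1 and 2 hold with $L_\psi=1$. Since $\boldsymbol{\psi}(\boldsymbol{h}^{(0)})=\mathbf{x}$, we have $e^{(0)}\leqslant s$. By (4),
$$\rho_0^{(k)}\Delta^{(k+1)}+\rho_1^{(k)}\sigma+e^{(0)}\leqslant4k\big(\gamma\sqrt{\eta L_g}+s\big). \tag{11}$$

**Error at round $k$.** Conditionally on $(\mathbf{w}^{(k-1)},\boldsymbol{h}^{(k-1)})$, the coordinate $w_1^{(k)}$ is Gaussian with standard deviation $\eta s/\sqrt d=2r$. Bounding its density gives
$$\mathbb{P}\big(|w_1^{(k)}|<r\big)\leqslant\frac1{\sqrt{2\pi}}<\frac12.$$
Thus $h_1^{(k)}=\gamma$ with probability at least $1/2$. On this event, the angle $\theta$ at $\boldsymbol{h}^{(k)}$ is $-\pi/3$ or $2\pi/3$, so $\|\boldsymbol{\psi}(\boldsymbol{h}^{(k)})-\mathbf{x}\|\geqslant\upsilon$. The noise moves the output by at most $s$ in root mean square. Therefore
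$$\mathcal{E}_k\geqslant\frac{\upsilon}{\sqrt2}-s\geqslant\frac C5-s.$$
Together with (11), this shows that (5) forces
$$\frac C5-s\leqslant4kK\big(\gamma\sqrt{\eta L_g}+s\big). \tag{12}$$

*Proof of (a).* Take $\gamma=0$. Replacing the attack by the constant map $\boldsymbol{\psi}\equiv-\mathbf{x}$, with $L_\psi=0$, gives $\mathcal{E}_k=e^{(0)}=2\upsilon$. Hence $K\geqslant1$.

By (2), $\kappa^2=(1+C^2/s^2)/2$. If $s>C/10$, then $\kappa<8$, and $K\geqslant1$ already proves the claim. If $s\leqslant C/10$, then $\kappa\leqslant C/s$, and (12) gives $K\geqslant C/(40ks)\geqslant\kappa/(40k)$. $\square$

*Proof of (b).* Take $\gamma=C$, so that (7) holds. Inequality (12) then holds for every $\sigma>0$. Letting $\sigma\to0$ gives $K\geqslant1/(20k\sqrt{\eta L_g})$. $\square$
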